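# Stabilizing Markowitz: the price of estimation error in turnover

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimated minimum variance portfolio is traded for two reasons: the covariance changes, and its estimate fluctuates. We determine how much trading of the second kind is unavoidable. For $n$ rebalancing dates and returns with bounded kurtosis, we construct an efficient rule whose excess risk has the sub-Gaussian rate at every date. Its turnover is at most $C\log\log n$ times that of the true optimal portfolios. There is no additive term, and $C$ does not depend on the number of assets, the conditioning of the covariance, or the norm that measures trading costs. We prove that the factor $\log\log n$ is necessary. If $O(\log n)$ observations per period can be corrupted, the risk bound is unchanged, but the optimal factor becomes $\log n$. Turnover therefore separates heavy tails from outliers.

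## 1 Introduction

The portfolios of Markowitz (1952) depend on moments that must be estimated. Each new sample moves the estimated weights, and the investor pays for each move. The effect is large even in the simplest market. Take $N$ independent standard Gaussian assets and a fresh sample of size $T\ge 2N$ at each of $n$ dates. The sample minimum variance portfolio accumulates turnover of order $n\sqrt{N/T}$, although the optimal portfolio never moves.

Many remedies reduce turnover in practice. They include short-sale constraints (Jagannathan and Ma, 2003), shrinkage (Ledoit and Wolf, 2004), robust losses (DeMiguel and Nogales, 2009) and penalties on trades (Olivares-Nadal and DeMiguel, 2018; Hautsch and Voigt, 2019). Härdle, Klochkov, Petukhina and Zhivotovskiy (2022) set out to stabilize the weights with modern robust statistics. They prove nearly Gaussian bounds on the excess risk under four moments, and they observe low turnover on equity data. Their theorems concern the risk at a single date, so the stability of the weights remains an empirical finding.

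We ask how stable a statistically accurate portfolio can be. The benchmark is an oracle who knows the current covariance and trades only when the optimal portfolio changes. Can an investor who sees only returns trade about as little?

The obstacle is that risk and cost are measured in different norms. With correlated assets, two portfolios can be statistically indistinguishable and yet far apart in $\ell_1$. The investor may notice that the oracle has moved long before learning which assets it bought. Small hedging errors then accumulate, and earlier trades have to be redone.

The paper makes three contributions.

- Under bounded kurtosis, we give a rule with sub-Gaussian excess risk at every date and turnover within a factor $O(\log\log n)$ of the oracle's. The optimal portfolios need not be sparse or move slowly.
- We prove that this factor cannot be improved by any rule, efficient or not.
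- We show that a logarithmic number of outliers per period changes the optimal factor to $\log n$, again with matching bounds. For a single estimate, heavy tails and so few outliers are handled by the same algorithms at the same rate (Hopkins, Li and Zhang, 2020).

### 1.1 Notation

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends at most on the kurtosis constant $K$ introduced below. The Euclidean and spectral norms are both denoted by $\|\cdot\|$. A *portfolio* is a vector $w\in\mathbb R^N$ with $\mathbf 1^\top w=1$, and a *trade* is a vector $a$ with $\mathbf 1^\top a=0$. For an interval of dates $I$, its length is $\#I$, its last date is $t_I$, and $\bar u_I$ is the average of $u_t$ over $t\in I$. Throughout, $n\ge3$.

## 2 Risk and turnover of estimated portfolios

The investor starts from a portfolio $w_0$. In each period $t=1,\dots,n$ she observes $T$ return vectors with covariance $\Sigma_t$, and then chooses $w_t$. A *rule* makes this choice using periods $1,\dots,t$ only. The risk is
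$$R_t(w)=\tfrac12 w^\top Q_tw,\qquad Q_t=\Sigma_t+\lambda\,\mathrm{Id},$$
where $\lambda\ge0$ is fixed. The global minimum variance (GMV) problem is the case $\lambda=0$, and a positive $\lambda$ is useful when $N>T$. Let $w_t^*$ be any portfolio minimizing $R_t$.

A *path* is a sequence of portfolios $u_1,\dots,u_n$, with the convention $u_0=w_0$. Given an arbitrary norm $c$, put
$$\mathrm{TO}_t(u)=\sum_{s\le t}c(u_s-u_{s-1}),\qquad \mathrm{TO}=\mathrm{TO}_n .$$
For $c=\|\cdot\|_1$ this is the target turnover of Härdle et al. (2022), summed rather than averaged over dates.

**Assumption 2.1 (Bounded kurtosis).** The periods are independent. The returns of period $t$ are i.i.d. copies of a centered vector $X$ with covariance $\Sigma_t$, and $\mathsf E(u^\top X)^4\le K^4(u^\top\Sigma_tu)^2$ for all $u$.

An unknown mean is removed by differencing pairs of observations within a period.

We also need a rough description of the risk. Let $M\succeq0$ be a known matrix, and write $\langle a,b\rangle=a^\top Mb$ and $|a|^2=\langle a,a\rangle$. Let the columns of $U$ be a maximal system of trades that is orthonormal for this product.

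**Assumption 2.2 (Reference covariance).** There are known numbers $\theta,d\ge1$, $0<v\le v_0$ and $\tau$ such that, for every period $t$ and every trade $a$,
$$|a|^2\le a^\top Q_ta\le\theta|a|^2,\qquad \operatorname{Tr}(U^\top\Sigma_tU)\le d,$$
$$R_t(w_t^*)\le v,\qquad R_t(w_0)\le v_0,\qquad \mathsf E\|U^\top X\|^2(X^\top w_t^*)^2\le\tau .$$

The matrix $M$ may be arbitrarily ill-conditioned, so strong factors are allowed. One can always take $d=\theta N$. By the Cauchy–Schwarz inequality,
$$\mathsf E\|U^\top X\|^2(X^\top w)^2\le K^4d\;w^\top\Sigma_tw\quad\text{for all }w\in\mathbb R^N. \tag{1}$$
Hence $\tau=2K^4vd$ is always admissible, and we assume that $\tau$ is no larger.

We call a rule *efficient* if it uses polynomially many arithmetic operations and explicit convex programs of polynomial size. The programs are taken to be solved exactly.

**Theorem (A simplified statement).** *Suppose that $\theta\lesssim1$ and that $T$ exceeds $N$ by logarithmic factors. There is an efficient rule such that, with probability at least $1-\delta$,*
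$$\max_t\,\{R_t(w_t)-R_t(w^*_t)\}\lesssim v\,\frac{N+\log(n/\delta)}{T},\qquad \mathrm{TO}(w)\lesssim\log\log n\cdot\mathrm{TO}(w^*).$$

The full statement, Theorem 3.1, has the sharper quantity $\tau$ in place of $vN$. Theorem 3.2 shows that its turnover factor is optimal.

In our second setting, an adversary who knows the market and the data replaces up to $q$ observations in each period.

**Theorem (A simplified statement).** *For $q=\lceil6\log n\rceil$ the same risk bound is attainable, and the best possible turnover factor is of order $\log n$.*

### 2.1 Related results on robust estimation and movement costs

Lugosi and Mendelson (2019) showed that a mean vector can be estimated with Gaussian deviations under two moments. We use the following efficient version, which also tolerates outliers.

**Fact 2.1** (Depersin and Lecué, 2022; Diakonikolas, Kane and Pensia, 2020). *There are an absolute constant $c_0>0$ and a polynomial-time estimator with the following property. Given $G$ i.i.d. vectors with mean $\mu$ and covariance $\Gamma$, at most $c_0G$ of which have been replaced adversarially, it returns $\hat\mu$ such that, with probability at least $1-e^{-c_0G}$,*
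$$\|\hat\mu-\mu\|^2\lesssim \operatorname{Tr}(\Gamma)/G+\|\Gamma\| .$$

The classical theory of transaction costs takes the market model as known (Davis and Norman, 1990; Gârleanu and Pedersen, 2013). The closest model-free results concern convex body chasing, where one must stay inside a sequence of convex sets while moving little. Applied to confidence ellipsoids, the algorithm of Sellke (2020) gives a turnover factor $O(N)$. For general convex sets, a linear factor is necessary in every norm (Christianson, 2026).

Chen, Goel and Wierman (2018) and Argue, Gupta and Guruganesh (2020) obtain dimension-free bounds when the losses are regular in the norm that measures movement. Passing from a quadratic risk to $\ell_1$ movement in these bounds loses a factor of order at least $\sqrt N$. Bhattacharya, Buchbinder, Levin and Saranurak (2023) obtain a logarithmic factor in $\ell_1$ for packing and covering constraints, which do not include risk ellipsoids.

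Section 4 shows that any worst-case guarantee for chasing the confidence sets of single periods loses a factor $\log n$. To go below this, we use the cancellation of estimation errors over time. Fix $\delta\in(0,1)$, put
$$k=q+\log(n/\delta),\qquad \mathcal E=\frac{\tau+vk}{T},$$
and suppose that, for a large enough $C=C(K)$,
$$T\ge C\,\theta d\,k\log(nTv_0/v). \tag{2}$$

**Proposition 2.1.** *Grant Assumptions 2.1 and 2.2 and condition (2). Let $\rho^2=C'\mathcal E$ for a large enough $C'=C'(K)\geq 2$. For each interval $I$ there is a portfolio $z_I$, computed in polynomial time from the periods in $I$, such that with probability at least $1-\delta$ the bound*
$$|z_I-\bar w^*_I|\le\rho/\sqrt{\#I}$$
*holds for all intervals $I$ if $q=0$, and for all single dates if $q>0$.*

The point is that the error decreases with $\#I$ although $w_t^*$ is a nonlinear function of a changing matrix. The proof is in Appendix A.1.

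### 2.2 Rebalancing along a tree

Both of our rules organize their trades in a tree, similar to those used for private counting (Dwork, Naor, Pitassi and Rothblum, 2010). Fix integers $1=\ell_0<\ell_1<\dots<\ell_m$, each dividing the next, with $\ell_m>n$. A *block of level* $j<m$ is an interval $I\subset\{1,\dots,n\}$ of length $\ell_j$ whose last date is a multiple of $\ell_j$. Its *parent* $I'$ is

- the block of level $j+1$ ending at $t_I$, if $\ell_{j+1}$ divides $t_I$;
- the preceding block of level $j$ otherwise, or the root $\{0\}$ if there is none.

For a path $u$, write $D_Iu=\bar u_I-\bar u_{I'}$. The *branch* of $t$ consists of $\{t\}$ and its ancestors other than the root. Thus $u_t-w_0$ is the sum of $D_Iu$ over the branch of $t$.

**Lemma 2.1.**

1. *A block $I$ of level $j$ is on the branch of $t$ exactly when $\ell_{j+1}\lfloor t/\ell_{j+1}\rfloor\le t_I\le t$. In particular, a branch has at most $\ell_{j+1}/\ell_j$ blocks of level $j$.*
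2. *Attach a portfolio $x_I$ to every block, let $x_{\{0\}}=w_0$, and put $w_t=x_{\{t\}}$. Then $\mathrm{TO}_t(w)\le2\sum_{t_I\le t}c(x_I-x_{I'})$.*
3. *Every path satisfies $\sum_{t_I\le t}c(D_Iu)\le3m\,\mathrm{TO}_t(u)$.*

*Proof.* Starting from $\{t\}$, the branch enters level $j$ at the block ending at $\ell_j\lfloor t/\ell_j\rfloor$. It then moves left until it reaches a multiple of $\ell_{j+1}$. This proves the first claim.

It follows that each trade $x_I-x_{I'}$ is held over a single interval of dates, starting at $t_I$. It is opened once and closed at most once, which proves the second claim.

Finally, $D_Iu$ is a linear combination of the increments $u_s-u_{s-1}$. The coefficient of date $s$ is the fraction of $I$ lying in $[s,\infty)$ minus the same fraction for $I'$. It lies in $[-1,1]$ and vanishes unless $s$ belongs to the interval $I\cup I'$. For a given $s$, this happens for at most three blocks $I$ of each level. ∎

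## 3 Heavy-tailed case

Let $\ell_{j+1}$ be the smallest power of two exceeding $\ell_j^{5/4}$, and stop at the first $\ell_m>n$. Then
$$\ell_j\ge2^j,\qquad \ell_{j+1}\le2\ell_j^{5/4},\qquad m\le2+\log_{5/4}\log_2n. \tag{3}$$
Schedules of this kind are familiar from learning with few switches (Cesa-Bianchi, Dekel and Shamir, 2013).

Put $\rho_I=\rho/\sqrt{\#I}$, $r_{\{0\}}=0$ and $r_I=r_{I'}+2\rho_I$. At date $t$, process the blocks ending at $t$ from the longest to the shortest. For each, choose a portfolio
$$x_I\in\operatorname{argmin}\{c(x-x_{I'}):\ \mathbf 1^\top x=1,\ |x-z_I|\le r_{I'}+\rho_I\}. \tag{4}$$
Then hold $w_t=x_{\{t\}}$. Each step takes the cheapest trade compatible with the data. The principle of selecting the simplest member of a confidence set comes from nonparametric regression (Donoho, 1995; Davies and Kovac, 2001).

We begin with a deterministic statement.

**Lemma 3.1.** *If a path $u$ satisfies $|z_I-\bar u_I|\le\rho_I$ for all blocks, then for every $t$,*
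$$|w_t-u_t|\le26\rho,\qquad \mathrm{TO}_t(w)\le6m\,\mathrm{TO}_t(u).$$

*Proof.* The constraint in (4) gives $|x_I-\bar u_I|\le r_I$ for every block, and this also holds at the root. By Lemma 2.1 and (3),
$$r_{\{t\}}\le\sum_j\frac{\ell_{j+1}}{\ell_j}\frac{2\rho}{\sqrt{\ell_j}}\le4\rho\sum_{j\ge0}2^{-j/4}\le26\rho .$$
The portfolio $x_{I'}+D_Iu$ is feasible in (4), because
$$|x_{I'}+D_Iu-z_I|\le|x_{I'}-\bar u_{I'}|+|\bar u_I-z_I|\le r_{I'}+\rho_I .$$
Hence $c(x_I-x_{I'})\le c(D_Iu)$, and Lemma 2.1 bounds the turnover. ∎

Optimality of $w_t^*$ gives, for every portfolio $w$,
$$\tfrac12|w-w_t^*|^2\le R_t(w)-R_t(w_t^*)\le\tfrac\theta2|w-w_t^*|^2. \tag{5}$$
Combining this with Proposition 2.1 and Lemma 3.1 proves our main upper bound.

**Theorem 3.1.** *Grant Assumptions 2.1 and 2.2 and condition (2), with $q=0$. The rule (4) is efficient and, with probability at least $1-\delta$, satisfies for all $t\le n$*
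$$R_t(w_t)-R_t(w_t^*)\lesssim\theta\,\frac{\tau+v\log(n/\delta)}{T},$$
$$\mathrm{TO}_t(w)\le6\,(2+\log_{5/4}\log_2n)\,\mathrm{TO}_t(w^*).$$

We record some consequences.

- The turnover factor depends on $n$ alone. On the event of the theorem, the rule does not trade until the oracle does.
- For GMV portfolios the excess risk is $\lesssim\theta^2v\,(N+\log(n/\delta))/T$. This bound is relative to the optimal risk level $v$ and involves no condition number.
- The dimension may exceed $T$. Suppose $\|\Sigma_t\|\le\sigma$ and $\operatorname{Tr}\Sigma_t\le\mathbf r\sigma$ with $1\le\mathbf r\le T$. Take $w_0=\mathbf 1/N$ and $\lambda=\sigma\sqrt{\mathbf r/T}$. Then $d=\theta\sqrt{\mathbf rT}$ and $v=v_0=\sigma/N$ are admissible, and (2) reads $T\gtrsim\theta^4\mathbf r\,k^2\log^2(nT)$. Any unpenalized GMV portfolio $w_t^\circ$ has $R_t(w_t^*)\le R_t(w_t^\circ)$ and $\|w_t^\circ\|^2\ge1/N$. Therefore
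$$w_t^\top\Sigma_tw_t-w_t^{\circ\top}\Sigma_tw_t^\circ\lesssim\theta^2\sigma\|w_t^\circ\|^2\sqrt{\mathbf r/T}.$$
For bounded $\theta$ this is the effective-rank rate of Härdle et al. (2022), under a stronger condition on $T$. The turnover benchmark is then the penalized oracle.

**Remark 3.1.** As in Härdle et al. (2022), we evaluate a portfolio under the law of the sample that produced it. Under the next period's law, its excess risk is at most $\theta|w_t-w_t^*|^2+\theta|w_t^*-w_{t+1}^*|^2$. The second term reflects the oracle's own delay.

The factor $\log\log n$ is not an artifact of the tree.

**Theorem 3.2.** *Let $c=\|\cdot\|_1$ and $A\ge1$. For all $n\ge n(A)$ and all sufficiently large $T$, there is a finite family of markets with $N\le n^2$ assets, nonsingular covariances, and common $M$ and $w_0$. They satisfy Assumptions 2.1 and 2.2 with*
$$\lambda=0,\quad K=4,\quad\theta=v=v_0=1,\quad d=N,\quad\tau\lesssim\log n,$$
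*and have the following property. If a possibly randomized rule satisfies*
$$\max_t\{R_t(w_t)-R_t(w_t^*)\}\le\frac{A\log n}T\quad\text{and}\quad\mathrm{TO}(w)\le L\,\mathrm{TO}(w^*) \tag{6}$$
*with probability at least $7/8$ in each market, then $L\gtrsim\log\log n$.*

In these markets, Theorem 3.1 with $\delta=1/8$ gives (6) with an absolute constant $A$ and $L\lesssim\log\log n$. The two bounds therefore match. The proof is in Appendix A.4.

The constant in the risk bound of Theorem 3.1 is large. If risk and cost are added together, it can be brought close to one.

**Theorem 3.3.** *Let $u$ be a possibly random path. Suppose that at date $t$ one observes a portfolio $y_t=u_t+\xi_t$, where the errors are square integrable and $\mathsf E\langle\xi_s,\xi_t\rangle=0$ for $s\ne t$. For every integer $h\ge1$, there is an efficient rule such that, with $m$ as in (3),*
$$\mathsf E\Big[\sum_t\tfrac12|w_t-u_t|^2+\mathrm{TO}(w)\Big]\le\Big(1+\frac5h\Big)\mathsf E\sum_t\tfrac12|y_t-u_t|^2+(4h+6m)\,\mathsf E\,\mathrm{TO}(u).$$

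This covers mean-variance portfolios with known $\Sigma\succ0$, risk aversion $\gamma$ and changing means. With $M=\gamma\Sigma$, the quantity $\frac12|w-u_t|^2$ is the utility lost relative to the optimal portfolio $u_t$. The errors of the plug-in portfolios are linear in the return innovations, so the theorem needs only uncorrelated innovations with two moments. The proof is in Appendix A.2.

## 4 Contaminated case

Outliers can bias every period in the same direction, so long averages no longer help. We again start with a deterministic statement, which uses only the estimates for single dates.

**Lemma 4.1.** *Let $\rho>0$, and let portfolios $z_1,\dots,z_n$ be revealed one at a time. There is an efficient rule with $|w_t-z_t|\le10\rho$ for all $t$ and*
$$\mathrm{TO}(w)\lesssim\log n\cdot\min\{\mathrm{TO}(u):\ |u_t-z_t|\le\rho\text{ for all }t\}.$$

The rule (4) on a binary tree would lose a factor $\log n$ in the radius, because errors add up along a branch. To avoid this loss, we re-estimate the whole past path at each date. A linear correction to the fitting criterion keeps successive revisions from reinforcing each other. The details are in Appendix A.3.

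**Theorem 4.1.** *Grant Assumptions 2.1 and 2.2 and condition (2), and let up to $q$ observations per period be corrupted. There is an efficient rule such that, with probability at least $1-\delta$,*
$$\max_t\{R_t(w_t)-R_t(w_t^*)\}\lesssim\theta\,\mathcal E,\qquad \mathrm{TO}(w)\lesssim\log n\cdot\mathrm{TO}(u).$$
*The second bound holds simultaneously for all paths $u$ whose excess risk is at most $\mathcal E$ at every date, including $u=w^*$.*

*Proof.* By (5) and Proposition 2.1, every such path satisfies $|u_t-z_{\{t\}}|\le2\rho$. Apply Lemma 4.1 with radius $2\rho$, and use (5) again. ∎

**Theorem 4.2.** *If $q=\lceil6\log n\rceil$ observations per period may be corrupted, then Theorem 3.2 holds with the stronger conclusion $L\gtrsim\log n/\log(2A)$.*

This value of $q$ does not change the order of $\mathcal E$. The outliers thus leave the risk bound intact, while they increase the turnover factor exponentially. It also follows that the logarithm in Lemma 4.1 cannot be removed. The proof is in Appendix A.4.

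## 5 Conclusion and discussion

Estimation error need not create turnover that grows linearly with time. Under bounded kurtosis, sub-Gaussian accuracy is compatible with turnover within a factor $\log\log n$ of the oracle's. With a few outliers per period, the factor is $\log n$. Both orders are optimal under our assumptions.

Some limitations remain. We allow short sales, and we do not count the trades that offset price drift between dates. The reference matrix and the parameters of Assumption 2.2 are taken as known. We have not optimized constants or tested the rules on market data. Finally, the markets in Theorem 3.2 are mixtures of two Gaussian laws for which $\tau$ is much smaller than $vd$. Whether exactly Gaussian returns permit a smaller factor is left open.

## A Proofs

### A.1 Proof of Proposition 2.1

We use averaged stochastic gradient descent (Polyak and Juditsky, 1992; Jain et al., 2018), because its bias on a quadratic problem is exponentially small.

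A trade with $|a|=0$ satisfies $Q_ta=0$, and $a^\top X=0$ almost surely. Modulo such trades we may write $w_t^*=w_0+Ux_t^*$. In these coordinates, $|\cdot|$ is the Euclidean norm.

Let $G=\lceil 2k/c_0\rceil$ and $S=\lfloor T/(2G)\rfloor$. From each period take $G$ disjoint groups of $2S$ observations. Put $\eta=1/(4K^4\theta d)$. Condition (2) gives $GS\gtrsim T$, $d\le T$ and
$$v_0e^{-\eta S}\le v/(nT). \tag{7}$$

**One uncorrupted group.** Fix a period and drop its index. Let $H=U^\top QU$, so that $\mathrm{Id}\preceq H\preceq\theta\,\mathrm{Id}$. Starting from $x_0=0$, use the observations $X_0,\dots,X_{2S-1}$ of the group to compute
$$x_{s+1}=x_s-\eta\,U^\top(X_sX_s^\top+\lambda\,\mathrm{Id})(w_0+Ux_s).$$
Since $U^\top Qw^*=0$, the errors $e_s=x_s-x^*$ satisfy
$$e_{s+1}=(\mathrm{Id}-\eta H)e_s-\eta\zeta_s,\qquad\zeta_s=U^\top(X_sX_s^\top-\Sigma)(w_0+Ux_s).$$
The $\zeta_s$ are martingale differences. Put $\phi_s=\mathsf E\,e_s^\top He_s$, and note that $2R(w_0+Ux_s)=2R(w^*)+e_s^\top He_s$. Bounded kurtosis and (1) give
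$$\mathsf E\|\zeta_s\|^2\le2\tau+2K^4d\,\phi_s,\qquad\mathsf E\zeta_s\zeta_s^\top\preceq K^4(2v+\phi_s)H. \tag{8}$$
Consequently,
$$\phi_{s+1}\le(1-\eta)^2\phi_s+\eta^2\theta\,\mathsf E\|\zeta_s\|^2\le(1-\eta)\phi_s+\frac{\eta\tau}{2K^4d}.$$
As $\phi_0\le2v_0$, we obtain $\phi_s\le2v_0e^{-\eta s}+\tau/(2K^4d)$.

The output of the group is the average of $x_{S+1},\dots,x_{2S}$. Let $\bar e$ be its error. By (7),
$$\|\mathsf E\bar e\|^2\le2v_0e^{-2\eta S}\le 2v/(nT).$$
Unrolling the recursion gives
$$\bar e-\mathsf E\bar e=-\frac1S\sum_{s<2S}B_s\zeta_s,\qquad B_s=\eta\sum_{i=\max(S,s)+1}^{2S}(\mathrm{Id}-\eta H)^{i-1-s}.$$
The matrix $B_s$ commutes with $H$, and $0\preceq B_s\preceq b_sH^{-1}$ with $b_s=e^{-\eta(S-s)_+}\le 1$. Thus $\|B_s\|^2\le b_s$ and $\|B_sHB_s\|\le b_s$. By (7),
$$b_s\phi_s\le\frac{2v}{nT}+\frac{\tau}{2K^4d}\le3v .$$
Together with (8) and $d\le T$, this yields
$$\operatorname{Tr}\operatorname{Cov}(\bar e)\lesssim(\tau+v)/S,\qquad\|\operatorname{Cov}(\bar e)\|\lesssim v/S .$$

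**Aggregation.** For each $i\le G$, average the outputs of the $i$th groups over the periods in $I$. Before corruption, these $G$ averages are i.i.d. Their mean is within $\sqrt{2v/(nT)}$ of $\bar x_I^*$. Since the periods are independent, their covariance obeys the last two bounds divided by $\#I$.

Apply Fact 2.1 to these averages, and set $z_I=w_0+U\hat\mu$. In both cases of the proposition, at most $q\le c_0G$ of them are corrupted. With probability at least $1-e^{-c_0G}$,
$$|z_I-\bar w_I^*|^2\lesssim\frac{\tau+v}{GS\,\#I}+\frac v{S\,\#I}+\frac v{nT}\lesssim\frac{\mathcal E}{\#I}.$$
There are at most $n^2$ intervals, and $n^2e^{-c_0G}\le\delta$. ∎

### A.2 Proof of Theorem 3.3

Stretch the tree of Section 3 by the factor $h$, so that blocks have lengths $h\ell_j$, and discard the blocks ending after $n$. Add each date $t$ as a new leaf. Its parent is the block of length $h$ ending at $h\lfloor t/h\rfloor$, or the root if $t<h$.

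Let $n_I$ be the number of leaves at or below a node $I$. These leaves form an interval, and $n_I\le h\ell_{j+1}$ at level $j$. Define the portfolios
$$x_I\in\operatorname{argmin}_{\mathbf 1^\top x=1}\Big\{\frac{n_I}2|x-\bar y_I|^2+2c(x-x_{I'})\Big\},$$
and let $w_t$ be the portfolio at leaf $t$.

Put $a=x_{I'}+D_Iu-x_I$. The optimality condition gives
$$n_I\langle x_I-\bar y_I,a\rangle\ge2c(x_I-x_{I'})-2c(D_Iu).$$
Since $x_{I'}-\bar u_{I'}=(x_I-\bar u_I)+a$, we also have
$$\tfrac12|x_{I'}-\bar u_{I'}|^2=\tfrac12|x_I-\bar u_I|^2+\langle x_I-\bar y_I,a\rangle+\langle\bar\xi_I,a\rangle+\tfrac12|a|^2 .$$
The last two terms add up to at least $-\frac12|\bar\xi_I|^2$. Therefore
$$\frac{n_I}2\big(|x_I-\bar u_I|^2-|x_{I'}-\bar u_{I'}|^2\big)+2c(x_I-x_{I'})\le\frac{n_I}2|\bar\xi_I|^2+2c(D_Iu).$$

Sum this over all nodes other than the root. The first term telescopes along each branch to $\sum_t\frac12|w_t-u_t|^2$. The second sums to at least $\mathrm{TO}(w)$, as in Lemma 2.1. Each increment of $u$ enters $D_Iu$ for at most $3m$ blocks and $2h$ leaves, so the last term contributes at most $(6m+4h)\mathrm{TO}(u)$.

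Finally, $\mathsf E|\bar\xi_I|^2=(\#I)^{-2}\sum_{t\in I}\mathsf E|\xi_t|^2$. Hence each $\frac12\mathsf E|\xi_t|^2$ receives total weight at most
$$1+\sum_j\frac{h\ell_{j+1}}{h^2\ell_j^2}\le1+\frac2h\sum_{j\ge0}2^{-3j/4}\le1+\frac5h.\qquad∎$$

### A.3 Proof of Lemma 4.1

We first prove a cumulative version. The argument combines the follow-the-leader telescoping sum (Kalai and Vempala, 2005) with a deterministic substitute for martingale orthogonality, in the spirit of Foster, Rakhlin and Sridharan (2018).

**Lemma A.1.** *Let $m=\lfloor\log_2n\rfloor+1$, and let portfolios $y_1,\dots,y_n$ be revealed one at a time. There is an efficient deterministic rule such that, for every $\nu\le n$ and every path $u$,*
$$\frac1{86}\sum_{t\le\nu}|w_t-y_t|^2+\mathrm{TO}_\nu(w)\le\frac12\sum_{t\le\nu}|u_t-y_t|^2+6m\,\mathrm{TO}_\nu(u).$$

*Proof.* Subtract $w_0$ from all portfolios, and use the tree with $\ell_j=2^j$. Extend $\langle\cdot,\cdot\rangle$ and $|\cdot|$ to sequences by summing over dates.

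*The revision operators.* For $2\le r\le t\le n$, let $I(t,r)$ be the last node on the way from the root to $\{t\}$ that ends before date $r$. For a sequence $g=(g_1,\dots,g_{r-1})$, put
$$(\mathcal A_rg)_t=\bar g_{I(t,r)}\quad(r\le t\le n),\qquad(\mathcal A_rg)_t=0\quad(t<r).$$
Here $g_s=0$ for $s\le 0$, and $\mathcal A_{n+1}=0$.

Suppose $I(t,r)$ is a block of level $j$. Its child on the branch ends at or after $r$, so the child is the next block of level $j$. Hence $I(t,r)$ is determined by $j$ and $r$, and lies within the $2\ell_j$ dates preceding $r$. The child ends at an odd multiple of $\ell_j$, so by Lemma 2.1 it lies on at most $\ell_j$ branches.

Using Cauchy–Schwarz and $\sum_{i\le2\ell}i^{-1/2}\le2\sqrt{2\ell}$, we get
$$|\mathcal A_rg|^2\le\sum_j\frac1{\ell_j}\Big(\sum_{i=1}^{2\ell_j}|g_{r-i}|\Big)^2\le4\sum_{i\ge1}|g_{r-i}|^2\sum_{j:\,2\ell_j\ge i}\sqrt{\frac i{2\ell_j}}\le14|g|^2. \tag{9}$$

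*The rule.* For a sequence of trades $o$, let
$$J_t(o)=\frac12\sum_{s\le t}|o_s-y_s|^2+2\sum_{t_I\le t}c(D_Io),\qquad J_0=0 .$$
Set $\Phi_0=\Phi_1=0$. At date $t$, choose
$$o^t=(o^t_1,\dots,o^t_t)\in\operatorname{argmin}_o\Big\{J_t(o)-\frac1{42}\langle\Phi_{t-1},\mathcal A_{t+1}o\rangle\Big\}. \tag{10}$$
A minimizer exists, because the quadratic and linear terms together are bounded below and the cost term is coercive.

For $t\ge2$, let $g^t=o^t-o^{t-1}$, restricted to dates before $t$, and put $\Phi_t=\Phi_{t-1}+\mathcal A_tg^t$. Define $x_I=x_{I'}+D_Io^{t_I}$ and $w_t=x_{\{t\}}$. With $I$ running over the branch of $t$,
$$o^t_t-w_t=\sum_ID_I(o^t-o^{t_I})=\sum_{r=2}^t\ \sum_{I:\,t_I<r}D_Ig^r=\sum_{r=2}^t(\mathcal A_rg^r)_t. \tag{11}$$

*The comparison.* Fix $\nu$. For the analysis only, set $o^{\nu+1}=u$, and define $g^{\nu+1}$ and $\Phi_{\nu+1}$ as above. The objective in (10) is strongly convex with respect to $|\cdot|$, so
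$$J_t(o^{t+1})-J_t(o^t)\ge\tfrac1{42}\langle\Phi_{t-1},\mathcal A_{t+1}g^{t+1}\rangle+\tfrac12|g^{t+1}|^2. \tag{12}$$
Expand $|\Phi_{\nu+1}|^2$, bound the products of adjacent terms by Cauchy–Schwarz, and apply (9). This gives
$$|\Phi_{\nu+1}|^2\le\sum_{t\le\nu}\big(42|g^{t+1}|^2+2\langle\Phi_{t-1},\mathcal A_{t+1}g^{t+1}\rangle\big).$$
So the right sides of (12) sum to at least $|\Phi_{\nu+1}|^2/84$. By (11), this is at least $\sum_{t\le\nu}|o^t_t-w_t|^2/84$.

The left sides of (12) sum to $J_\nu(u)-\sum_{t\le\nu}[J_t(o^t)-J_{t-1}(o^t)]$. Hence
$$\sum_{t\le\nu}\Big(\frac{|o^t_t-y_t|^2}2+\frac{|o^t_t-w_t|^2}{84}\Big)+2\sum_{t_I\le\nu}c(x_I-x_{I'})\le J_\nu(u).$$
The claim follows from $a^2/2+b^2/84\ge(a+b)^2/86$ and Lemma 2.1. ∎

We now prove Lemma 4.1. Let $V_t$ be the least value of $\mathrm{TO}_t(u)$ among paths with $|u_s-z_s|\le\rho$ for $s\le t$. It is nondecreasing in $t$ and is computed at date $t$ by a convex program.

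**A run with a fixed guess $V>0$.** Apply Lemma A.1 with horizon $n'=100n^2$ and cost norm $(n\rho^2/V)\,c$. The number of levels is $m'\le8+2\log_2n$. At each real date $t$, feed the target $z_t$ repeatedly until the output lies within $10\rho$ of it.

Suppose that $\nu\le n'$ targets have been fed during real dates up to $t$, and that $V_t\le V$. At least $\nu-n$ outputs missed their targets by more than $10\rho$. Compare with a path attaining $V_t$, with its entries repeated in the same way. Lemma A.1 gives
$$(\nu-n)\rho^2+\frac{n\rho^2}V\,\mathrm{TO}_\nu(\text{run})\le\frac{\nu\rho^2}2+6m'n\rho^2 .$$
Thus $\nu\le2n(1+6m')<n'$ and $\mathrm{TO}_\nu(\text{run})\le7m'V$. In particular, the run completes every date with $V_t\le V$ before reaching its horizon.

**Removing the guess.** Hold $w_0$ while $V_t=0$. Afterwards, hold at date $t$ the output of the run with $V=2^{\lceil\log_2V_t\rceil}$, simulated from date 1.

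Bound each change of run by passing through $w_0$. Entering, following and leaving the run with guess $V$ then costs at most $14m'V$. The guesses used sum to at most $4V_n$, so $\mathrm{TO}(w)\le56m'V_n$. ∎

### A.4 Proofs of Theorems 3.2 and 4.2

In both constructions, every asset bought by the oracle has $m$ hidden attributes. They become visible at different ages, and each must be hedged before the next can be learned.

**Assets and optimal portfolios.** We now use a new sequence of lengths $1=\ell_1,\dots,\ell_{m+1}=n_0\le n/2$. They are powers of two with $\ell_{j+1}\ge4\ell_j$. For each $j\le m$, partition $\{1,\dots,n_0\}$ into consecutive blocks of length $\ell_j$, called blocks of level $j$.

There is an asset $0$, in which $w_0$ is fully invested. There is also an asset $(s,\omega)$ for every $s\le n_0$ and $\omega\in\{\pm1\}^m$. Thus $N=1+n_02^m\le n^2$. For a block $I$ of level $j$, define the exposure
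$$\xi_I(w)=\frac1{\ell_j}\sum_{s\in I}\sum_\omega\omega_j\,w(s,\omega).$$
Let $Fw$ have the coordinates $a_j\xi_I(w)$ and $\epsilon\,w(s,\omega)$. The amplitudes $a_j>0$ are specified below, and $\epsilon>0$ is chosen last, as small as needed. The matrix $F$ has at most $2N$ rows and is injective on trades. Set $M=F^\top F$.

A market is indexed by signs $\sigma_I$, which we draw independently and uniformly. At each date $s\le n_0$, the path $w^*$ moves one unit from asset $0$ to the asset $(s,\omega)$, where $\omega_j$ is the sign of the level-$j$ block containing $s$. It is constant after $n_0$. Hence $\mathrm{TO}(w^*)=2n_0$, and $\xi_I(w_t^*)=\sigma_I$ for $t\ge t_I$. Put $x_t=Fw_t^*$.

Call a block $I$ of level $j$ *hidden* at date $t$ if $t_I-\ell_j<t\le t_I+\ell_j$. Let $P_t$ be the projector onto the coordinates of the hidden blocks. Its rank is at most $2m$.

The returns will have the form $X=g\mathbf 1+F^\top Z$, where $(g,Z)$ is centered and
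$$\mathsf EZZ^\top=\mathrm{Id},\qquad\mathsf E\,gZ=-x_t. \tag{13}$$
Then $R_t(w)-R_t(w_t^*)=\frac12\|F(w-w_t^*)\|^2$. So $w_t^*$ is the unique GMV portfolio, and $\theta=1$ and $d=N$ are admissible. Also $\|U^\top X\|\le\|Z\|$. In both constructions the optimal return $g+Z^\top x_t$ has positive variance, so $\Sigma_t$ is nonsingular.

**A pathwise bound on turnover.** Put $b=2A\log n/T$, and suppose that
$$\frac{\ell_{j+1}}{\ell_j}\ge\frac{16b}{m\,a_j^2}\qquad\text{for all }j\le m. \tag{14}$$
For a block $I$ of level $j$, let $Y_I$ be $\sigma_I\,\xi_I(w_{t_I+\ell_j})$, truncated to $[-1,1]$. Let $W_I$ consist of the $\ell_{j+1}/2$ dates following $t_I+\ell_j$. These dates are at most $2n_0$. Let $V_I$ be the investor's turnover during $W_I$ in the assets $(s,\omega)$ with $s\in I$.

If $s\in I$ and $t\in W_I$, then $\ell_j<t-s\le\ell_{j+1}$. Hence no trade is counted twice, and $\mathrm{TO}(w)\ge\sum_IV_I$.

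For $t\in W_I$, the triangle inequality and $|z|\le\frac14+z^2$ give
$$\frac{V_I}{\ell_j}\ge|\xi_I(w_t-w_{t_I+\ell_j})|\ge1-Y_I-|\xi_I(w_t-w_t^*)|\ge\frac34-Y_I-\xi_I(w_t-w^*_t)^2 .$$
Average over $t\in W_I$, multiply by $\ell_j$ and sum over $I$. With $Y=(mn_0)^{-1}\sum_I\#I\cdot Y_I$, condition (14) yields
$$\mathrm{TO}(w)\ge mn_0\Big(\frac34-Y\Big)-\frac m{8b}\sum_{t\le2n_0}\|F(w_t-w_t^*)\|^2 .$$
On the event (6), each term of the last sum is at most $b$. Therefore
$$2L\ge m\,(1/2-Y). \tag{15}$$

We will verify the following property.

> **(H)** Given the other signs, the two laws of the data up to date $t_I+\ell_j$ that correspond to $\sigma_I=\pm1$ have Kullback–Leibler divergence at most $1/32$.

By Pinsker's inequality, (H) gives $\mathsf EY_I\le1/8$, and so $\mathsf EY\le1/8$. Markov's inequality for $1+Y$ then gives $\mathsf P(Y<3/8)\ge2/11$. If (6) fails with probability less than $2/11$, then (15) forces
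$$L\ge m/16. \tag{16}$$

Below, $\varepsilon$ and $\zeta$ denote an independent standard Gaussian scalar and vector.

**Proof of Theorem 3.2.** Draw $(g,Z)$ from one of the following two laws, each with probability $1/2$:
$$\begin{aligned}
&\text{(a)}&&Z=\sqrt2\,(\mathrm{Id}-P_t)\zeta,&&g=\varepsilon/\sqrt N-Z^\top x_t;\\
&\text{(b)}&&Z=\sqrt2\,P_t\zeta,&&g=\varepsilon-Z^\top x_t .
\end{aligned}$$
Then (13) holds. An equal mixture of two centered Gaussian laws has kurtosis at most $6$. Moreover $\mathsf E\|Z\|^2(g+Z^\top x_t)^2\le2+2m$, so $\tau\lesssim\log n$.

Take $a_j^2=1/(256\,\ell_jT)$. For large $T$ and small $\epsilon$ we have $\|x_t\|\le1/2$, and so $R_t(w_0)=\mathsf Eg^2/2\le1$.

To verify (H), reveal the type of each observation together with $(g,Z)$. Up to date $t_I+\ell_j$, the sign $\sigma_I$ affects $x_t$ in two ways. It affects coordinate $I$ during the $2\ell_j$ hidden periods, which contributes at most $2a_j^2$ per observation, or $1/64$ in total. It also affects the coordinates scaled by $\epsilon$, whose contribution tends to zero with $\epsilon$. This proves (H).

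Condition (14) holds if $\ell_{j+1}=\Lambda\ell_j^2$, where $\Lambda$ is the least power of two above $2^{13}A\log n$. Then $n_0=\Lambda^{2^m-1}$. The largest $m$ with $n_0\le n/2$ is at least $\frac12\log_2\log n$ for $n\ge n(A)$. Now (16) proves the theorem. ∎

**Proof of Theorem 4.2.** Let $p=\log n/T\le1/4$ and $a_j^2=p/(2m)$, so that $\|P_tx_t\|^2\le p$. Keep type (a) with probability $1/2$. Replace type (b) by
$$\begin{aligned}
&\text{(b}_1)&&\text{with probability }\tfrac12-p:&&Z=\alpha P_t\zeta,&&g=\varepsilon;\\
&\text{(b}_2)&&\text{with probability }p:&&Z=p^{-1/4}P_t\zeta,&&g=-p^{-1/2}Z^\top x_t,
\end{aligned}$$
where $\alpha^2=(1-\sqrt p)/(1/2-p)\in[1,4]$. A direct computation gives (13).

Given the type, any linear form $\beta g+\psi^\top Z$ is Gaussian. Denote its three variances by $s_0,s_1,s_2$. Then
$$s_1=\beta^2+\alpha^2\|P_t\psi\|^2,\qquad s_2=p^{-1/2}\|P_t\psi-\beta p^{-1/2}P_tx_t\|^2\le2p^{-1/2}s_1 .$$
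Its fourth moment is therefore at most $14(s_0+s_1)^2$, and its variance is at least $(s_0+s_1)/4$. So $K=4$ is admissible.

For centered jointly Gaussian $Z$ and $r$, we have $\mathsf E\|Z\|^2r^2\le3\,\mathsf E\|Z\|^2\,\mathsf Er^2$. Applying this to $r=g+Z^\top x_t$ within each type gives $\tau\lesssim m\lesssim\log n$. As before, $R_t(w_0)\le1$ for large $T$ and small $\epsilon$.

The adversary draws the types from their conditional law given the returns. It then replaces every observation of type $(\mathrm b_2)$ by a fresh draw conditioned not to be of that type. The number of replacements in a period is binomial with mean $\log n$. By the Chernoff bound, it exceeds $q$ in some period with probability at most $n2^{-q}\le n^{-3}$. In that case the adversary stops at $q$ replacements.

Consider the data in which all replacements have been made. On these data, (6) fails with probability at most $1/8+n^{-3}<2/11$. Up to date $t_I+\ell_j$, they depend on $\sigma_I$ only through the coordinates scaled by $\epsilon$. Hence (H) holds for small $\epsilon$.

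Condition (14) now reads $\ell_{j+1}/\ell_j\ge64A$. Taking a constant ratio of this order allows $m\gtrsim\log n/\log(2A)$, and (16) completes the proof. ∎
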